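# A Short Proof of the Uniform Convergence Theorem for Particle Approximations of Stable Feynman-Kac Formulae in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the long time behavior of the genetic type particle approximation of a discrete time Feynman-Kac flow. Del Moral and Miclo proved that this approximation converges uniformly in time and over a countable bounded class $\mathcal F$ of test functions, under three assumptions: the fitness functions stay between two positive constants, $\mathcal F$ has a finite uniform entropy integral, and the flow forgets its initial condition uniformly in the seminorm of $\mathcal F$. They obtained a polynomial rate when the forgetting is exponential.

We give a short and self-contained proof of both statements. One acceptance-rejection step shows that each propagated sampling error is, up to a scalar factor, the conditional expectation of the error of an independent sample. The theorem is thus reduced to the independent case, for the same class $\mathcal F$. As a complement, we find the best exponent that these assumptions allow in the exponential case.

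**Keywords:** Interacting particle systems, Feynman-Kac formulae, asymptotic stability, empirical processes, rejection sampling, nonlinear filtering.

**A.M.S. codes:** 60G35, 60K35, 60F25, 65C05, 65C35.

**Contents**

1. Introduction
2. Asymptotic Behavior of the Particle System
3. The Critical Exponent
4. Index of Notations

## 1 Introduction

### 1.1 Background and Motivations

Our purpose is to give a short proof of the time uniform convergence of interacting particle systems (**IPS**) to distributions of the form

$$\eta_n(f)=\frac{\mathbb E\left(f(X_n)\prod_{k=1}^n g_k(X_{k-1})\right)}{\mathbb E\left(\prod_{k=1}^n g_k(X_{k-1})\right)}\tag{1}$$

where $X$ is a Markov chain and the $g_k$ are positive functions. In nonlinear filtering, $X$ is the signal, the $g_k$ are the likelihoods of the observations and $\eta_n$ is the optimal predictor. A filter runs for an indefinite time, so one wants error bounds that do not deteriorate with $n$.

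Del Moral and Miclo single out this question in the abstract of their survey [11], and they answer it in Theorem 2.11 there. That theorem is our subject. It assumes that $1/a\le g_n\le a$ for all $n$, and that $\mathcal F$ is a countable bounded class with finite uniform entropy integral. If the flow (1) is uniformly stable in the seminorm of $\mathcal F$, then the error of the $N$-particle system over $\mathcal F$ tends to zero uniformly in time. If the stability is exponential with rate $\gamma$, then the $\mathbb L^p$-errors are of order at most $N^{-\alpha/2}$, with $\alpha=\gamma/(\gamma+1+2\log a)$. We do not treat the continuous time and averaged variants given in [11, Theorems 3.27 and 4.9].

The link between stability and uniform convergence goes back to Del Moral and Guionnet [8]. They write the error as a telescoping sum of propagated sampling errors, and they use stability to discard the old ones. The real work lies in estimating one term of this sum uniformly over $\mathcal F$. In [11] this takes three steps.

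- The composite mappings are factored into a reweighting and a Markov transition, and the difference of two ratios is split into two linear terms (Lemmas 2.1 and 2.2 there).
- For each pair of times, a new class of functions is formed by applying these weights and transitions to $\mathcal F$.
- The covering numbers of each new class are compared with those of $\mathcal F$ by a lemma of Del Moral and Ledoux [10].

A maximal inequality for independent samples is then applied to each new class. This is the shortest route to the full theorem that we know in the literature, and the later treatments of particle empirical processes in [5, 9] also rest on entropy estimates for transformed classes.

Other known arguments prove different statements. The short induction in [14] and [15, section 9.2.3] keeps the supremum over test functions outside the expectation, and by itself it covers only a finite horizon. The time uniform estimates in [5, 13] use mixing conditions, and those in [1, 7] use Lyapunov conditions and concern one test function at a time. The perturbation bounds of [6] hold in the total variation and Kolmogorov norms, under conditions that include a local minorization.

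We replace the three steps above by one identity. Let $Q$ be a sub-Markov kernel, and let $\nu$ be the law of the survivors when the starting law is $\mu$. If every killed particle is replaced by a fresh draw from $\nu$, then an independent sample from $\mu$ becomes an independent sample from $\nu$. The conditional mean of the error of this new sample is a multiple of the error we want to bound, and Jensen's inequality does the rest. The weights, the transition and the normalization are handled at once, and no class other than $\mathcal F$ appears.

The ingredients are not ours. The telescoping sum and the choice of its length come from [8, 11]. The replacement kernel is a multi-step version of the acceptance-rejection selection kernel of [5, section 2.5.3], which serves there to define particle algorithms. Conditioning an acceptance-rejection scheme is a familiar idea in Monte Carlo theory, as is its connection with importance sampling [2, 3]. The inequality for independent samples is classical [12, 16]. What we add is the use of this kernel as a coupling which transfers that inequality to the IPS. For one step of importance sampling, much finer Wasserstein asymptotics are obtained in [4] by other methods.

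### 1.2 Description of the Models

#### 1.2.1 The Limiting Process

Let $E$ be a measurable space and $\mathbf M_1(E)$ the set of probability measures on it. No topology is needed. The chain $X$ has initial law $\eta_0$ and transitions $\{K_n\,;\,n\ge1\}$. The measurable fitness functions $\{g_n\,;\,n\ge1\}$ are always assumed to satisfy the following condition.

$(\mathcal G)$ ***There is a constant $a\ge1$ such that $1/a\le g_n(x)\le a$ for all $n\ge1$ and $x\in E$.***

For $0\le q\le n$ and $\mu\in\mathbf M_1(E)$ we put

$$Q_n(x,dy)=g_n(x)K_n(x,dy),\qquad Q_{q,n}=Q_{q+1}\cdots Q_n,\qquad \Phi_{q,n}(\mu)=\frac{\mu Q_{q,n}}{\mu Q_{q,n}(1)}$$

with $Q_{n,n}=\mathrm{Id}$, and we write $\Phi_n=\Phi_{n-1,n}$. Normalizing constants cancel under composition, so $\Phi_{q,n}=\Phi_n\circ\cdots\circ\Phi_{q+1}$ and $\eta_n=\Phi_{q,n}(\eta_q)$. Condition $(\mathcal G)$ gives

$$a^{-(n-q)}\le Q_{q,n}(1)\le a^{n-q}.\tag{2}$$

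#### 1.2.2 The Interacting Particle System

For $x\in E^N$ let $m(x)=\frac1N\sum_{i=1}^N\delta_{x^i}$. The IPS is the Markov chain $\{\xi_n\,;\,n\ge0\}$ on $E^N$ in which, given the past, $\xi_n$ consists of $N$ independent variables with law $\mu_n$, where

$$\mu_0=\eta_0,\qquad \mu_n=\Phi_n(\eta^N_{n-1})\quad(n\ge1),\qquad \eta_n^N\stackrel{\text{def.}}{=}m(\xi_n).$$

#### 1.2.3 Classes of Test Functions

Throughout, $\mathcal F$ is a nonempty countable class of measurable functions with values in $[-1,1]$, and $p\ge1$. We write $\|\cdot\|_p$ for the $\mathbb L^p$-norm of a random variable. For a possibly random signed measure $M$ we set

$$\|M\|_{\mathcal F}=\sup_{f\in\mathcal F}|M(f)|,\qquad \|M\|_{\mathcal F,p}=\mathbb E\left(\|M\|_{\mathcal F}^p\right)^{1/p}.$$

The stability of the flow and the error of an independent sample are measured by

$$\beta_T=\sup_{q\ge0}\ \sup_{\mu,\nu\in\mathbf M_1(E)}\|\Phi_{q,q+T}(\mu)-\Phi_{q,q+T}(\nu)\|_{\mathcal F},\qquad r_{N,p}=\sup_{\nu\in\mathbf M_1(E)}\|m(Y)-\nu\|_{\mathcal F,p}$$

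where $Y$ has law $\nu^{\otimes N}$. The two stability conditions of [11, Theorem 2.11] read as follows.

$(\mathcal S)$ ***$\beta_T\to0$ as $T\to\infty$.***

$(\mathcal S)_\gamma$ ***There are $\gamma>0$ and $T_0\ge0$ such that $\beta_T\le e^{-\gamma T}$ for all $T\ge T_0$.***

Finally, $\mathcal N(\varepsilon,\mathcal F)$ is the supremum over $\mu\in\mathbf M_1(E)$ of the least number of closed $L_2(\mu)$-balls of radius $\varepsilon$, with arbitrary centers, that cover $\mathcal F$. The uniform entropy integral is

$$I(\mathcal F)=\int_0^1\sqrt{\log\mathcal N(\varepsilon,\mathcal F)}\,d\varepsilon.$$

### 1.3 Outline and Contents

Section 2 contains the whole proof. The coupling is given in section 2.1 and summed over time in section 2.2. Section 2.3 proves the classical inequality for independent samples, which [11] quotes, so that nothing is left to a reference. The theorem follows in section 2.4, where we also explain a necessary correction to the constant printed in [11].

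Section 3 is a complement and is not used in section 2. Under $(\mathcal G)$ with $a>1$, $(\mathcal S)_\gamma$ and $I(\mathcal F)<\infty$, it improves $\alpha$ to $\gamma/(\gamma+\log a)$ and shows that no larger exponent holds in general.

## 2 Asymptotic Behavior of the Particle System

### 2.1 An Acceptance-Rejection Coupling

**Lemma 2.1** *Let $Q$ be a positive kernel on $E$ with $0<\theta\le Q(1)\le1$, and put $\Phi(\lambda)=\lambda Q/\lambda Q(1)$. If $\mu\in\mathbf M_1(E)$ and $U$ has law $\mu^{\otimes N}$, then*

$$\|\Phi(m(U))-\Phi(\mu)\|_{\mathcal F,p}\le r_{N,p}/\theta.$$

**Proof:** Let $\nu=\Phi(\mu)$, and complete $Q$ to the Markov kernel

$$S(x,dy)=Q(x,dy)+\big(1-Q(1)(x)\big)\,\nu(dy).$$

Then

$$\forall\,\lambda\in\mathbf M_1(E),\qquad \lambda S-\nu=\lambda Q(1)\,\big(\Phi(\lambda)-\nu\big).\tag{3}$$

Given $U$, draw $Y^1,\dots,Y^N$ independently, with $Y^i$ of law $S(U^i,\cdot)$. Taking $\lambda=\mu$ in (3) gives $\mu S=\nu$, so $Y$ has law $\nu^{\otimes N}$. Taking $\lambda=m(U)$ gives, for each $f\in\mathcal F$,

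$$\theta\,\big|\Phi(m(U))(f)-\nu(f)\big|\le\big|\mathbb E\big(m(Y)(f)-\nu(f)\,\big|\,U\big)\big|\le\mathbb E\big(\|m(Y)-\nu\|_{\mathcal F}\,\big|\,U\big).$$

Take the supremum over $f$, and recall that conditional expectation is a contraction of $\mathbb L^p$. ∎

### 2.2 $\mathbb L^p$-mean Errors

**Proposition 2.2** *Under $(\mathcal G)$, for all integers $N,T\ge1$,*

$$\sup_{n\ge0}\|\eta_n^N-\eta_n\|_{\mathcal F,p}\le\beta_T+r_{N,p}\sum_{k=0}^{T-1}a^{2k}.\tag{4}$$

**Proof:** Let $s=\max(0,n-T+1)$. Since $\Phi_{q,n}(\mu_q)=\Phi_{q-1,n}(\eta_{q-1}^N)$ for $q\ge1$, we have

$$\eta_n^N-\eta_n=\big[\Phi_{s,n}(\mu_s)-\eta_n\big]+\sum_{q=s}^n\big[\Phi_{q,n}(\eta_q^N)-\Phi_{q,n}(\mu_q)\big].\tag{5}$$

The first bracket vanishes if $s=0$. Otherwise it equals $\Phi_{n-T,n}(\eta^N_{n-T})-\Phi_{n-T,n}(\eta_{n-T})$, whose seminorm is at most $\beta_T$.

For the term of index $q$, put $k=n-q$ and condition on the past before time $q$, so that $\xi_q$ has law $\mu_q^{\otimes N}$. By (2), Lemma 2.1 applies with $Q=a^{-k}Q_{q,n}$ and $\theta=a^{-2k}$. It bounds the norm $\|\cdot\|_{\mathcal F,p}$ of this term by $a^{2k}r_{N,p}$. Summing over $0\le k\le T-1$ gives (4). ∎

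### 2.3 Independent Samples

The particle system plays no further role, and it remains to bound $r_{N,p}$. The next lemma and its proof are the standard symmetrization and chaining argument (see [12] and [16, section 2.14.1]).

We use Khintchine's inequality in the following form. For independent uniform signs $\epsilon_i$, real numbers $b_i$ and $s\ge1$,

$$\Big\|\sum_i\epsilon_ib_i\Big\|_s\le\sqrt s\,\Big(\sum_ib_i^2\Big)^{1/2}.\tag{6}$$

Indeed, let $k=\lceil s/2\rceil\le s$. The moment of order $2k$ can only increase when the signs are replaced by standard Gaussian variables, and $(2k-1)!!\le k^k$.

**Lemma 2.3** *If $I(\mathcal F)<\infty$, then $r_{N,p}\le33\,(\sqrt p+I(\mathcal F))/\sqrt N$.*

**Proof:** Let $Y,Y'$ be independent with law $\nu^{\otimes N}$, and independent of the signs. Put $Z(h)=N^{-1/2}\sum_i\epsilon_ih(Y^i)$. By Jensen's inequality and the symmetry of $\delta_{Y^i}-\delta_{Y'^i}$,

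$$\sqrt N\,\|m(Y)-\nu\|_{\mathcal F,p}\le\sqrt N\,\|m(Y)-m(Y')\|_{\mathcal F,p}\le2\,\Big\|\sup_{f\in\mathcal F}|Z(f)|\Big\|_p.\tag{7}$$

Now fix $Y$, and let $|\cdot|$ be the norm of $L_2(m(Y))$. Let $C_0=\{0\}$. For $j\ge1$ let $C_j$ be the set of centers of a minimal cover of $\mathcal F$ by balls of radius $2^{-j}$, and let $M_j\le\mathcal N(2^{-j},\mathcal F)$ be its cardinality. Each ball meets $\mathcal F$, so each $c\in C_j$ has a parent $c'\in C_{j-1}$ with $|c-c'|\le3\cdot2^{-j}$.

We have $|Z(h)|\le\sqrt N\,|h|$ by the Cauchy-Schwarz inequality. Starting from a center of $C_J$ nearest to $f$, following parents down to $0$ and letting $J\to\infty$, we get

$$\sup_{f\in\mathcal F}|Z(f)|\le\sum_{j\ge1}\max_{c\in C_j}|Z(c-c')|.$$

By (6) with $s=p+\log M_j$, the $j$-th maximum has $\mathbb L^p$-norm at most

$$\Big(\sum_{c\in C_j}\|Z(c-c')\|_s^s\Big)^{1/s}\le M_j^{1/s}\,\sqrt s\;3\cdot2^{-j}\le3e\,2^{-j}\Big(\sqrt p+\sqrt{\log M_j}\Big).$$

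Since $\mathcal N(\cdot,\mathcal F)$ is nonincreasing, $\sum_j2^{-j}\sqrt{\log M_j}\le2I(\mathcal F)$. The right side of (7) is therefore at most $6e\,(\sqrt p+2I(\mathcal F))$, and $12e<33$. ∎

### 2.4 Uniform Convergence

**Theorem 2.4 ([11, Theorem 2.11])** *Assume $(\mathcal G)$ and $I(\mathcal F)<\infty$. If $(\mathcal S)$ holds, then for every $p\ge1$*

$$\lim_{N\to\infty}\ \sup_{n\ge0}\|\eta_n^N-\eta_n\|_{\mathcal F,p}=0.\tag{8}$$

*If $(\mathcal S)_\gamma$ holds, put $\gamma'=1+2\log a$ and $\alpha=\gamma/(\gamma+\gamma')$. Then for every $p\ge1$*

$$\sup_{n\ge0}\|\eta_n^N-\eta_n\|_{\mathcal F,p}\le\frac{34\,(\sqrt p+I(\mathcal F))}{N^{\alpha/2}}\tag{9}$$

*as soon as $T(N)\stackrel{\text{def.}}{=}\left\lfloor\frac{\log N}{2(\gamma+\gamma')}\right\rfloor+1\ge T_0$.*

**Proof:** By Lemma 2.3, $r_{N,p}\to0$. Letting $N\to\infty$ and then $T\to\infty$ in (4) gives (8).

For (9), take $T=T(N)$ in (4). Then

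$$\beta_T\le e^{-\gamma T}\le N^{-\alpha/2},\qquad \sum_{k=0}^{T-1}a^{2k}\le T\,a^{2(T-1)}\le e^{\gamma'(T-1)}\le N^{(1-\alpha)/2}.$$

With Lemma 2.3, the right side of (4) is at most $\big(1+33(\sqrt p+I(\mathcal F))\big)N^{-\alpha/2}$. ∎

**Remarks 2.5:**

- The assumptions, the exponent and the range of $N$ are those of [11]. The bound (50) printed there has the numerator $C_pe^{\gamma'}I(\mathcal F)$, in which $I(\mathcal F)$ has to be read as $1+I(\mathcal F)$. An additive constant does appear in the last display of the original proof. With this reading, (9) gives (50) with $C_p=34\sqrt p$ and without the factor $e^{\gamma'}$.

- The additive constant cannot be removed. A class with one element has $I(\mathcal F)=0$, and requiring $1\in\mathcal F$ does not help. To see this, take $E=\{0,1\}$, $g_n=1$ and $\eta_0$ uniform, with $K_n=\mathrm{Id}$ for $n\le\ell$ and $K_n(x,\cdot)=\eta_0$ for $n>\ell$. Let $\mathcal F=\{1,\,1-\delta1_{\{0\}}\}$ with $\delta=e^{-\gamma\ell}$. Then $(\mathcal S)_\gamma$ holds with $T_0=0$, and $I(\mathcal F)\le\delta$. Repeated resampling eventually makes all particles equal, so for each fixed $N$ we have $\delta^{-1}\mathbb E\|\eta^N_\ell-\eta_\ell\|_{\mathcal F}\to1/2$ as $\ell\to\infty$. This excludes any bound $C\,I(\mathcal F)N^{-\alpha/2}$ with $C$ independent of $\ell$ and $N$.

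- Proposition 2.2 involves no entropy. Under $(\mathcal G)$ and $(\mathcal S)$, the convergence (8) therefore holds for every uniform Glivenko-Cantelli class, that is, whenever $r_{N,1}\to0$. (By boundedness, this implies $r_{N,p}\to0$.) This condition is necessary if the convergence is to be uniform in $\eta_0$, as one sees at $n=0$.

## 3 The Critical Exponent

### 3.1 A Refined Local Estimate

Keeping only the accepted particles in the coupling turns the factor $1/\theta$ into $1/\sqrt\theta$.

**Lemma 3.1** *In the setting of Lemma 2.1, if $I(\mathcal F)<\infty$, then*

$$\|\Phi(m(U))-\Phi(\mu)\|_{\mathcal F,p}\le74\,(\sqrt p+I(\mathcal F))/\sqrt{\theta N}.$$

**Proof:** In the proof of Lemma 2.1, let $B^i=1$ if $Y^i$ is drawn from the part $Q$ of $S$, and $B^i=0$ otherwise. Then $\mathbb P(B^i=1,\,Y^i\in A)=\mu Q(1)\,\nu(A)$, so $B=(B^i)_i$ is independent of $Y$. Put

$$V=\sum_iB^i,\qquad W=\mathbb E(V\,|\,U),\qquad v=\mathbb E(V)\ge\theta N,\qquad \Delta=\|\Phi(m(U))-\nu\|_{\mathcal F}\le2.$$

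The analogue of (3) is

$$\mathbb E\Big(\sum_iB^i(\delta_{Y^i}-\nu)\,\Big|\,U\Big)=W\,\big(\Phi(m(U))-\nu\big).$$

Jensen's inequality, and Lemma 2.3 applied given $B$, yield $\|W\Delta\|_p\le33(\sqrt p+I(\mathcal F))\,\|\sqrt V\|_p$. Symmetrizing as in (7) and using (6), we also get

$$\|W-v\|_p\le\|V-v\|_p\le2\sqrt p\,\|\sqrt V\|_p.\tag{10}$$

Since $v\Delta\le W\Delta+2|W-v|$, it follows that

$$v\,\|\Delta\|_p\le37\,(\sqrt p+I(\mathcal F))\,\|\sqrt V\|_p.$$

If $v\ge16p$, then (10) and the inequality $\sqrt V\le\sqrt v+|V-v|/\sqrt v$ give $\|\sqrt V\|_p\le2\sqrt v$, and the lemma follows. If $v<16p$, it follows from $\Delta\le2\le8\sqrt{p/v}$. ∎

### 3.2 Upper and Lower Bounds

**Theorem 3.2** *Let $a>1$, $\gamma>0$ and $\alpha_\star=\gamma/(\gamma+\log a)$.*

*(i) Under $(\mathcal G)$, $(\mathcal S)_\gamma$ and $I(\mathcal F)<\infty$, for every $p\ge1$,*

$$\sup_{n\ge0}\|\eta_n^N-\eta_n\|_{\mathcal F,p}\le\frac{75\,a}{a-1}\;\frac{\sqrt p+I(\mathcal F)}{N^{\alpha_\star/2}}$$

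*as soon as $T_\star(N)\stackrel{\text{def.}}{=}\left\lfloor\frac{\log N}{2(\gamma+\log a)}\right\rfloor+1\ge T_0$.*

*(ii) There exist a time inhomogeneous model on a countable space and a class $\mathcal F$ satisfying these three assumptions, and a constant $c>0$, such that*

$$\forall\,N\ge2,\qquad\sup_{n\ge0}\mathbb E\,\|\eta_n^N-\eta_n\|_{\mathcal F}\ge\frac{c}{N^{\alpha_\star/2}\,(\log N)^2}.$$

**Proof of (i):** Use Lemma 3.1 in place of Lemma 2.1 in (5), with $T=T_\star(N)$. The error is at most

$$\beta_T+74\,(\sqrt p+I(\mathcal F))\,N^{-1/2}\sum_{k=0}^{T-1}a^k.$$

Here $\beta_T\le N^{-\alpha_\star/2}$, and the sum is at most $\frac a{a-1}\,a^{T-1}\le\frac a{a-1}\,N^{(1-\alpha_\star)/2}$. ∎

**Proof of (ii):** The idea is to let a rare but fit set, too poorly sampled by the particles, take over the population.

*The model.* For $k\ge1$ let $A_k$ be a set of $d_k=\lceil e^{2\gamma k}/k^4\rceil$ points, and let $A_k'=\{x'\,;\,x\in A_k\}$ be a copy of it. Let $E$ be the disjoint union of these sets and a point $0$, and let $\eta_0=\delta_0$. Put $t_1=1$ and $t_{k+1}=t_k+k+1$.

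- For $n=t_k$, let $g_n=1$. For every $x$, let $K_n(x,\cdot)$ put mass $a^{-2k}$ uniformly on $A_k$ and the rest at $0$.
- For $t_k<n\le t_k+k$, let $g_n=a$ on $A_k$ and $g_n=1/a$ elsewhere. The transition $K_n$ sends every point outside $A_k$ to $0$. It fixes each $x\in A_k$ if $n<t_k+k$, and sends it to $x'$ if $n=t_k+k$.

Condition $(\mathcal G)$ holds. We take

$$\mathcal F=\{e^{-\gamma k}1_D\,;\ k\ge1,\ D\subset A_k'\}.$$

*Entropy.* The functions with $e^{-\gamma k}\le\varepsilon$ lie in the ball of radius $\varepsilon$ around zero. Hence

$$\mathcal N(\varepsilon,\mathcal F)\le1+\sum_{k\,:\,e^{-\gamma k}>\varepsilon}2^{d_k}\le\prod_{k\,:\,e^{-\gamma k}>\varepsilon}3^{d_k},$$

and so $I(\mathcal F)\le\sum_ke^{-\gamma k}\sqrt{d_k\log3}<\infty$.

*Stability.* Let $T\ge1$ and $n=q+T$. The measure $\Phi_{q,n}(\mu)$ vanishes on $\mathcal F$ unless $n=t_k+k$ for some $k$. In that case $A_k'$ is the only primed set it can charge. If $T>k$, the steps $q+1,\dots,n$ include $t_k$, so this measure does not depend on $\mu$. If $T\le k$, two such measures differ on $\mathcal F$ by at most $e^{-\gamma k}\le e^{-\gamma T}$. Thus $(\mathcal S)_\gamma$ holds with $T_0=1$.

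*The error.* Let $n=t_k+k$. The measure $\eta_n$ is uniform on $A_k'$ and gives it mass $1/(2-a^{-2k})\ge1/2$. Let $L$ be the number of particles in $A_k$ at time $t_k$, so that $\mathbb E(L)=Na^{-2k}$. At time $n$ at most $L$ points of $A_k'$ are occupied. Taking for $D$ the set of unoccupied points, we obtain

$$\mathbb E\,\|\eta_n^N-\eta_n\|_{\mathcal F}\ge\frac{e^{-\gamma k}}2\Big(1-\frac N{a^{2k}d_k}\Big).$$

Put $\rho=\gamma+\log a$, and let $k\ge1$ be the least integer with $e^{2\rho k}\ge2Nk^4$. Then $a^{2k}d_k\ge2N$, so the right side is at least $e^{-\gamma k}/4$. Moreover $k=O(\log N)$, and minimality gives $e^{2\rho k}\le2e^{2\rho}Nk^4$. Since $e^{-\gamma k}=(e^{2\rho k})^{-\alpha_\star/2}$ and $\alpha_\star<1$, the result follows. ∎

**Remark 3.3:** For $a>1$, the rate $N^{-1/2}$ is therefore false under the assumptions of Theorem 2.4 alone. Arguments which produce that rate must use a stronger hypothesis.

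## 4 Index of Notations

| Symbols and conditions | Section |
|---|---|
| $(\mathcal G)$, $a$, $Q_{q,n}$, $\Phi_{q,n}$ | 1.2.1 |
| $m(x)$, $\xi_n$, $\mu_n$, $\eta_n^N$ | 1.2.2 |
| $\Vert\cdot\Vert_{\mathcal F,p}$, $\beta_T$, $r_{N,p}$, $(\mathcal S)$, $(\mathcal S)_\gamma$, $I(\mathcal F)$ | 1.2.3 |
| $\gamma'$, $\alpha$, $T(N)$ | 2.4 |
| $\alpha_\star$, $T_\star(N)$ | 3.2 |
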